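\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\title{Clustering Preserving Transformations Single Out $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note examines how far K{\l}opotek's $\Gamma^{++}$ transformation, which shrinks any subset of an optimal $k$-means cluster and keeps the partition optimal, can be carried over to other objectives.
We replace the squared distance by an arbitrary continuous increasing loss, in center-based or kernel form.
In Euclidean dimension at least two, if even one point set has one new position that preserves optimality whenever the set lies inside a cluster, then the objective is $k$-means.
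Under the $\ell_p$ norms with $p\ne2$, no loss has such a move that is valid for all $k$.
For losses of faster than quadratic growth there is none even if the move may depend on the whole cluster.
\end{abstract}

\section{Introduction}

In this note we ask which relatives of $k$-means possess a clustering preserving transformation.
K{\l}opotek \cite{Klopotek:2022} found a flexible one for $k$-means and concluded by calling for similar transformations for other algorithms.
They would serve two purposes:
\begin{itemize}
\item producing test data with a known optimal partition, without solving a new optimization problem,
\item supplying a consistency axiom that is shared by many objectives.
\end{itemize}
We show that for a wide class of objectives they do not exist. The proofs exclude every way of moving the points, whether linear or not.

Recall that $k$-means seeks a partition $\Gamma$ of a dataset in $\R^d$ into $k$ nonempty clusters that minimizes $Q(\Gamma)=\sum_{T\in\Gamma}q(T)$. The cost $q(T)$ can be written through squared distances to a center, or through squared distances between pairs of points.
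Each form has a standard generalization.
Fix a norm on $\R^d$ and a \emph{loss}, that is, a continuous strictly increasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$.
The \emph{center-based objective} has
\begin{equation}\label{eq:center}
q(T)=\min_{y\in\R^d}\sum_{x\in T}\rho(\|x-y\|).
\end{equation}
It covers $k$-median, all power losses, and robust losses such as those of Huber and Cauchy.
If $\rho(\|x-x'\|)=\|\phi(x)-\phi(x')\|^2$ for some map $\phi$ into a Hilbert space, there is also the \emph{kernel objective}, with
\begin{equation}\label{eq:kernel}
q(T)=\frac1{2|T|}\sum_{x\in T}\sum_{x'\in T}\rho(\|x-x'\|).
\end{equation}
It covers kernel $k$-means with the Gaussian, Laplacian and energy kernels.
For the Euclidean norm and $\rho(r)=r^2$, both objectives are $k$-means.
Throughout, optimal means globally optimal, and $k\ge2$.

Kleinberg's consistency axiom \cite{Kleinberg:2002} asks that a clustering survive when distances inside clusters decrease and distances between clusters increase. It fails for $k$-means.
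A substitute that does hold is centric consistency, in which a whole cluster is shrunk towards its gravity center \cite[Theorem 34]{Klopotek:continuous}.
The $\Gamma^{++}$ transformation extends this to subsets.

\begin{theorem}[\cite{Klopotek:2022}]\label{thm:source}
Let $\{T,Z_2,\dots,Z_k\}$ be an optimal $k$-means partition, let $P\subseteq T$ have gravity center $\mu$, and let $0<\lambda\le1$.
The partition remains optimal when every $x\in P$ is replaced by $\mu+\lambda(x-\mu)$.
\end{theorem}

Here the new position of $P$ is computed from $P$ alone. In centric consistency it is computed from one whole cluster.
We keep these two features and drop every requirement on how the new position is chosen.

\begin{definition}\label{def:move}
A \emph{move} is a pair $(P,P')$ of families of $n$ points in $\R^d$. It is \emph{nontrivial} if $P'$ is not a rearrangement of $P$.
For a given objective and a given $k$, the move is \emph{subset preserving} if, for every optimal partition $\{T,Z_2,\dots,Z_k\}$ of any dataset with $P\subseteq T$, the partition $\{(T-P)\cup P',Z_2,\dots,Z_k\}$ of the new dataset is optimal.
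It is \emph{cluster preserving} if this holds whenever $P=T$.
\end{definition}

Any analogue of Theorem \ref{thm:source} would provide a nontrivial subset preserving move, and any analogue of centric consistency would provide a nontrivial cluster preserving move. We show that a single such move already restricts the objective severely.

Section \ref{sec:related} reviews earlier work.
Section \ref{sec:main} states and proves the results.
Section \ref{sec:examples} gives the moves that do exist and show the results to be sharp.
Section \ref{sec:final} closes with remarks on their scope.

\section{Related Work}\label{sec:related}

The closest works are \cite{Klopotek:2022} and the paper of K{\l}opotek and K{\l}opotek \cite{Klopotek:continuous}. The latter contains the case $k=2$ of Theorem \ref{thm:source} and a restricted shrinking operation for single linkage.
It also shows that Kleinberg's within-cluster contractions are often geometrically impossible in fixed dimension. That obstruction concerns one prescribed kind of transformation and does not involve the objective.
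We know of no earlier result that excludes all moves for a given objective.

Other authors change the setting of Kleinberg's axioms.
K{\l}opotek \cite{Klopotek:gap} assumes wide gaps between clusters, Strazzeri and S\'anchez-Garc\'ia \cite{Strazzeri} use monotonic transformations of the distances, and Kuroda et al.\ \cite{Kuroda} pass to hierarchical clustering.
Roth et al.\ \cite{Roth} use the invariance of the pairwise objective under a common shift of all dissimilarities. This changes the whole dataset and is not a move in our sense.

Banerjee, Guo and Wang \cite{Banerjee} showed, under regularity assumptions, that the losses whose best center is always the mean are the Bregman divergences.
Their hypothesis prescribes the center of every distribution. Ours concerns one unspecified move, and assumes neither smoothness nor any formula for the center.

One step of our proof is a problem of Pompeiu type.
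Lemma \ref{lem:pompeiu} belongs to the theory of Brown, Schreiber and Taylor \cite{BST}, from which we take the idea of restricting an exponential sum to a complex circle. We include a direct proof and claim no novelty for that lemma.
Kiss and Laczkovich \cite{Kiss} solved the discrete Pompeiu problem for arbitrary functions when the weights have nonzero sum. Our weights sum to zero.
The first part of Lemma \ref{lem:moments} is a classical argument from majorization theory \cite{MOA}.

\section{Limits of Clustering Preserving Transformations}\label{sec:main}

\begin{theorem}\label{thm:euclid}
Let the norm be Euclidean and $d\ge2$. Take the center-based objective with any $k\ge2$, or the kernel objective with any $k\ge3$.
A nontrivial subset preserving move exists if and only if $\rho(r)=\alpha r^2$ for some $\alpha>0$, that is, if and only if the objective is $k$-means.
\end{theorem}

Knowledge of the whole cluster helps, but only up to quadratic growth.

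\begin{theorem}\label{thm:cluster}
(a) Suppose that some nontrivial move of $n$ points is cluster preserving. If $k\ge2n+2$, or if the norm is Euclidean and $k\ge2d+2$, then $\rho(r)=O(r^2)$ as $r\to\infty$.

(b) Take the Euclidean center-based objective with $\rho(r)=r^p$, $p>0$, and any $k\ge4$. A nontrivial cluster preserving move exists if and only if $p\le2$.
\end{theorem}

Finally we determine the norms for which some loss has a subset preserving move.

\begin{theorem}\label{thm:norm}
Let the norm be arbitrary, and suppose that some nontrivial move of $n$ points is subset preserving for some $k\ge2n+2$.
Then $\rho(r)/r^2$ has a finite positive limit as $r\to\infty$, and there are a vector $w$ and a linear hyperplane $H$ with
\begin{equation}\label{eq:summand}
\|x+tw\|^2=\|x\|^2+t^2\qquad(x\in H,\ t\in\R).
\end{equation}
Conversely, if \eqref{eq:summand} holds, the center-based objective with $\rho(r)=r^2$ has a nontrivial move that is subset preserving for all $k$.
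\end{theorem}

\begin{corollary}\label{cor:lp}
Let $d\ge2$ and take the $\ell_p$ norm with $1\le p\le\infty$, $p\neq2$. Whatever the loss, no nontrivial move of $n$ points is subset preserving for any $k\ge 2n+2$.
\end{corollary}

The existence claims are proved in Section \ref{sec:examples}.
For the rest, we first build datasets in which two partitions are almost tied. They turn preservation into inequalities, which we then solve.

Write $h(x)=\rho(\|x\|)$ and $h_c(x)=h(x-c)$. For a nonempty closed set $C$, put $h_C=\min_{c\in C}h_c$.
Given a nontrivial move, put
\[
\nu(f)=\sum_{x\in P'}f(x)-\sum_{x\in P}f(x)=\sum_{j=1}^N\nu_jf(v_j).
\]
Here the points $v_j$ are distinct, the $\nu_j$ are nonzero integers with sum zero, and $N\ge2$.

Our datasets contain repeated points, but only for convenience. Preservation is applied only to datasets with a unique optimal partition. Since $q$ is continuous, the auxiliary points may therefore be perturbed to be distinct.

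\subsection{Datasets that test a move}

Both objectives have the form $q(T)=\min_{y\in Y}\sum_{x\in T}\ell(x,y)$ with $\ell(x,y)=\psi(\delta(x,y))$, where $(Y,\delta)$ is a metric space containing the data and $\psi$ is a loss.
For \eqref{eq:center}, take $Y=\R^d$ and $\psi=\rho$.
For \eqref{eq:kernel}, let $Y$ be the Hilbert space, identify $x$ with $\phi(x)$, and take $\psi(t)=t^2$.
In both cases $\ell(x,x')=h(x-x')$ for data points. A minimizing $y$ is called a center of $T$.

Let $A\subset\R^d$ be a set of $k-1$ points, called \emph{anchors}. The \emph{gain} of a finite family $B$ is
\[
g(B)=\sum_{x\in B}h_A(x)-q(B),\qquad g(\emptyset)=0 .
\]

\begin{lemma}\label{lem:anchor}
Let $S$ be a finite family. Suppose that $g$ has a unique maximizer $B^*\ne\emptyset$ among the subfamilies of $S$, and that each point of $S-B^*$ has a unique nearest anchor.
Add $U$ copies of each anchor to $S$. Let $\Gamma_U$ be the partition in which $B^*$ is one cluster and all other points are grouped by their nearest anchor.

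(a) For large $U$, $\Gamma_U$ is the unique optimal partition.

(b) Let a move of $P\subseteq S$ turn $S$ into $S'$ and $B^*$ into $B'$. If it keeps $\Gamma_U$ optimal for all large $U$, then $g(B')\ge g(B)$ for every nonempty $B\subseteq S'$.
\end{lemma}

\begin{proof}
(a) Put $\sigma=\sum_{x\in S}h_A(x)$. Using the anchors as centers gives $Q(\Gamma_U)\le\sigma-g(B^*)<\sigma$.
Take any optimal partition together with its centers. Each point is served by a nearest center, since otherwise it could be reassigned at a profit (a singleton cluster has cost zero).
A center $y_a$ nearest to the anchor $a$ has $U\ell(a,y_a)\le\sigma$, so $y_a\to a$ as $U\to\infty$.
For large $U$ these are $k-1$ different centers.

Let $y$ be the remaining center and $B$ the part of $S$ that it serves. The cost is at least $\sigma-g(B)-o(1)$, so $B=B^*$ for large $U$.
If $y$ served a copy of an anchor, all $k$ centers would be within $o(1)$ of $A$. The cost would then be at least $\sigma-o(1)$, which is too much.
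Each point outside $B^*$ is therefore served by some $y_a$, and for large $U$ this $a$ is its nearest anchor.

(b) Put $\sigma'=\sum_{x\in S'}h_A(x)$. After the move, the center of the cluster that holds the copies of $a$ still tends to $a$. So the transformed partition costs at least $\sigma'-g(B')-o(1)$.
The partition with cluster $B$ and all other points grouped by a nearest anchor costs at most $\sigma'-g(B)$.
\end{proof}

For $y\in Y$, call $h_A(x)-\ell(x,y)$ the \emph{saving} of $x$.
The gain of $B$ is the maximum over $y$ of the total saving of its points.
Hence a maximizer $B$ of $g$ with center $y$ contains every point of $S$ with positive saving and no point with negative saving.

\begin{lemma}\label{lem:subset}
Let $(P,P')$ be subset preserving, where $k\ge3$ in the kernel case. Let $1\le|C|\le\max(1,k-2)$ and $b\notin C$.

(a) If $h_b<h_C$ on $P$, then $\nu(h_b)\le\nu(h_C)$.

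(b) If $C=\{a\}$, then $\nu\big((h_a-h_b)_+\big)\le0$.

(c) There is a constant $\kappa$ such that $\nu(h_c)=-\kappa$ for all $c\in\R^d$.
\end{lemma}

\begin{proof}
We choose $k-1$ anchors $A\supseteq C$ and a point $e'\notin A$ such that:
\begin{itemize}
\item[(i)] each point of $P\cup P'\cup\{b\}$ is strictly closer to $C$ than to $(A-C)\cup\{e'\}$, and $e'$ has a unique nearest anchor;
\item[(ii)] $\delta(b,e')\ge\delta(b,A)+\delta(e',A)$;
\item[(iii)] $h_A(e')/h_A(b)$ is irrational.
\end{itemize}
If $k\ge3$, put the new anchors far away and $e'$ very close to one of them.
If $k=2$, then $A=C=\{a\}$ and $\delta$ is the norm distance. We take $e'=a+t(a-b)$ with $t$ large, which gives equality in (ii).
In both cases $h_A(e')$ can be varied over an interval, so (iii) can be met.

Let $\gamma=\sum_{x\in P}(h_C(x)-h_b(x))_+$ and fix a real $\theta\neq\gamma$.
By (iii) there are integers $V,W\to\infty$ with
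\[
Vh_A(e')-Wh_A(b)\to\theta .
\]
Let $B_0$ consist of $W$ copies of $b$, let $E$ consist of $V$ copies of $e'$, and let $S=P\cup B_0\cup E$. Then $g(E)=Wh_A(b)+\theta+o(1)$.

Let $B\subseteq S$ maximize $g$, with center $y$. Trying the center $b$ shows that $g(B)\ge Wh_A(b)+\gamma$.
By (ii), $b$ and $e'$ cannot both have positive saving, and the savings in $P$ are bounded above.
Therefore $W\ell(b,y)=O(1)$ or $V\ell(e',y)=O(1)$.
In the first case $y\to b$. Then $B$ contains $B_0$, avoids $E$, and has $g(B)\le Wh_A(b)+\gamma+o(1)$.
In the second case $y\to e'$, and $B=E$ by (i).

(a) Take $\theta<\gamma$. For large $W$ only the first case occurs, and all points of $P$ have positive saving. So $P\cup B_0$ is the unique maximizer.
Lemma \ref{lem:anchor} gives $g(P'\cup B_0)\ge g(E)$.
The center of $P'\cup B_0$ tends to $b$, so $q(P'\cup B_0)\to\sum_{P'}h_b$.
It follows that $\sum_{P'}(h_C-h_b)\ge\theta$. Let $\theta$ increase to $\gamma=\sum_P(h_C-h_b)$.

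(b) Take $\theta>\gamma$. Now $E$ is the unique maximizer, and $P$ lies in the cluster of the anchor $a$.
Apply Lemma \ref{lem:anchor} to the competitor $B_0\cup\{x\in P':h_b(x)<h_a(x)\}$. It gives
\[
g(E)\ge Wh_A(b)+\sum_{P'}(h_a-h_b)_+ .
\]
Let $W\to\infty$, and then let $\theta$ decrease to $\gamma$.

(c) For any $b$ and all sufficiently distant $a$ we have $h_b<h_a$ on $P\cup P'$. Then (a) and (b) give $\nu(h_b)=\nu(h_a)$. The same $a$ can be used for any two choices of $b$.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let $(P,P')$ be cluster preserving and let $\rho(r_0)>q(P)$. If $1\le|C|\le k-2$ and $C$ is at distance at least $r_0$ from $P$, then
$\nu(h_C)\ge q(P')-q(P)$.
\end{lemma}

\begin{proof}
Complete $C$ to $k-1$ anchors by adding points that are farther from each point of $P\cup P'$ than $C$ is. Let $e$ be one of the added points.
For $B\subsetneq P$ we have $g(P)-g(B)\ge\rho(r_0)-q(P)>0$. In particular $g(P)>0$.

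Fix $0<\theta<g(P)$. For large $V$ choose $e'$ with $Vh(e'-e)=\theta$, so that $e'\to e$. Let $E$ consist of $V$ copies of $e'$, and let $S=P\cup E$.
If $e'$ has nonnegative saving at $y$, then $\delta(y,e)\le2\delta(e',e)$, so for large $V$ every point of $P$ has negative saving.
Thus a maximizer of $g$ cannot meet both $P$ and $E$. Subfamilies of $E$ gain at most $\theta$, so $P$ is the unique maximizer.
Lemma \ref{lem:anchor} gives $g(P')\ge\theta$. Hence $g(P')\ge g(P)$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:euclid}}

We show first that the loss is a polynomial, and then that its degree is two.

\begin{lemma}\label{lem:pompeiu}
Let $d\ge2$ and let $h$ be a continuous rotation invariant function on $\R^d$. If $\sum_j\nu_jh(x+v_j)$ does not depend on $x$, then $h$ is a polynomial in $\|x\|^2$.
\end{lemma}

\begin{proof}
Consider the ring of functions $F(\xi)=\sum_i\pi_i(\xi)e^{z_i\cdot\xi}$ with real polynomials $\pi_i$ and distinct $z_i\in\R^d$.
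Such an $F$ acts on distributions by $f\mapsto\sum_i(\pi_i(\partial)f)(\cdot+z_i)$.
Let $I$ be the ideal of those $F$ that annihilate the distribution $\Delta h$. It contains $\sum_j\nu_je^{v_j\cdot\xi}\ne0$.
It is closed under rotations of $\xi$. Differentiating in the angle shows that it is closed under each operator $J=\xi_s\partial/\partial\xi_t-\xi_t\partial/\partial\xi_s$.

Take a nonzero $F\in I$ with the fewest terms. After multiplying by an exponential, we may assume $z_1=0$.
Then $\pi_1\,JF-(J\pi_1)F\in I$ has fewer terms, so it is zero. Thus for each $i$,
\[
\pi_1J\pi_i-\pi_iJ\pi_1+\pi_1\pi_i\,J(z_i\cdot\xi)=0 .
\]
As $J$ does not raise degrees, the linear form $J(z_i\cdot\xi)$ must vanish. This holds for every $J$, and $d\ge2$, so $z_i=0$.
Hence $F$ is a polynomial.
The average of $F^2$ over all rotations lies in $I$ and equals $\Pi(\|\xi\|^2)$ for a nonzero polynomial $\Pi$.
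So $\Pi(\Delta)\Delta h=0$, and $h$ is smooth by elliptic regularity.

Write $z\Pi(z)=z^m\Pi_1(z)$ with $m\ge1$ and $\Pi_1(0)\ne0$, and suppose that $\Delta^mh\neq0$.
Apply the linear factors of $\Pi_1(\Delta)$ to $\Delta^mh$ one at a time. The last nonzero result is a smooth radial complex-valued function $\Phi$ with
\[
\Delta\Phi=\zeta^2\Phi,\quad\zeta\ne0,\qquad\sum_j\nu_j\Phi(x+v_j)=0 .
\]
A smooth radial solution of the first equation is determined by its value at the origin. So $\Phi$ is a nonzero multiple of $\int_{\|\omega\|=1}e^{\zeta\omega\cdot x}\,d\omega$.
Differentiate the second equation repeatedly at $x=0$. This shows that $\sum_j\nu_je^{\zeta\omega\cdot v_j}$ is orthogonal to all polynomials on the unit sphere, so it vanishes there.

Choose orthonormal $u,u'$ such that the numbers $u\cdot v_j$ are distinct. Put $\omega=u\cos\tau+u'\sin\tau$ and $z=e^{\mathrm{i}\tau}$. We get
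\[
\sum_j\nu_j\exp(a_jz+b_j/z)=0,\qquad a_j=\tfrac\zeta2(u-\mathrm{i}u')\cdot v_j,\quad b_j=\tfrac\zeta2(u+\mathrm{i}u')\cdot v_j .
\]
By analyticity this holds for all complex $z\ne0$. The $a_j$ are distinct, so there is a ray on which the real parts of the $a_jz$ are distinct. Far along that ray one term dominates, a contradiction.

So $\Delta^mh=0$. Every polynomial in $\|x\|^2$ is the Laplacian of another such polynomial, and a radial harmonic function on $\R^d$ is constant. The claim follows by induction on $m$.
\end{proof}

\begin{lemma}\label{lem:moments}
Suppose that
\begin{equation}\label{eq:hinge}
\nu(|u\cdot x-t|)\le0\qquad\text{for all }u\in\R^d,\ t\in\R .
\end{equation}
Then $\nu(u\cdot x)=0$ and $\nu((u\cdot x)^2)\le0$ for all $u$.
Suppose also that the norm is Euclidean and that $\rho$ is $r^p$ or a polynomial of degree $p$, with $p>2$. Then $\nu(h_{Ru})\to-\infty$ as $R\to\infty$, for every unit vector $u$.
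\end{lemma}

\begin{proof}
Since $\nu(1)=0$, letting $t\to\pm\infty$ gives $\nu(u\cdot x)=0$.
We have $\int_{-M}^M|s-t|\,dt=M^2+s^2$ for $|s|\le M$, so integrating \eqref{eq:hinge} gives $\nu((u\cdot x)^2)\le0$.
If the numbers $u\cdot v_j$ are distinct, the left side of \eqref{eq:hinge} has a corner at each of them. It is then not identically zero, and $\nu((u\cdot x)^2)<0$.

In the Euclidean case, summing over an orthonormal basis that contains such a direction gives $\nu(\|x\|^2)<0$.
For any unit vector $u$,
\begin{equation}\label{eq:taylor}
\|x-Ru\|^p=R^p-pR^{p-1}u\cdot x+\tfrac p2R^{p-2}\big(\|x\|^2+(p-2)(u\cdot x)^2\big)+O(R^{p-3}).
\end{equation}
Under $\nu$ the first two terms vanish, and the third becomes a negative multiple of $R^{p-2}$.
By the same expansion, lower monomials of $\rho$ contribute $o(R^{p-2})$.
\end{proof}

Now let a nontrivial move be subset preserving.
By Lemmas \ref{lem:subset}(c) and \ref{lem:pompeiu}, $\rho$ is a polynomial in $r^2$. Let $\alpha r^p$, with $\alpha>0$, be its leading term.
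Adding Lemma \ref{lem:subset}(b) for $(a,b)$ and for $(b,a)$ gives $\nu(|h_a-h_b|)\le0$.
Take $a=(t-R)u$ and $b=(t+R)u$ with $\|u\|=1$. By \eqref{eq:taylor},
\[
h_a(x)-h_b(x)=2\alpha pR^{p-1}(u\cdot x-t)+O(R^{p-2}),
\]
so \eqref{eq:hinge} holds.
If $p>2$, Lemma \ref{lem:moments} contradicts Lemma \ref{lem:subset}(c). Hence $p=2$, and $\rho(0)=0$ gives $\rho(r)=\alpha r^2$. \qed

\subsection{Proof of Theorem \ref{thm:cluster}}

(a) We may assume that $\rho$ is unbounded, so that Lemma \ref{lem:cluster} applies with some $r_0$.
Choose $u$ of dual norm one such that the numbers $s_j=u\cdot v_j$ are distinct.
After a translation and renumbering, $s_N=0$ and $s_j\le-\eta<0$ for $j<N$.
Let $M$ bound $|u\cdot x|$ on $P\cup P'$, so that $\eta\le M$.

For $L>M$ and $t\in\R$, we place anchors on the hyperplanes $u\cdot x+t\in2L\Z$.
We claim that there is a continuous increasing $f\ge\rho$, independent of $L$ and $t$, such that
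\[
G_L(t)=\sum_j\nu_jf\big(\dist(s_j+t,2L\Z)\big)
\]
is at least $q(P')-q(P)$ whenever $\dist(t,2L\Z)\ge r_0+M$.
For such $t$ all the hyperplanes are at distance at least $r_0$ from $P$.

If $k\ge2n+2$, form $C$ by choosing for each $x\in P\cup P'$ one nearest point of the union of the hyperplanes. Then $|C|\le 2n$, and Lemma \ref{lem:cluster} gives the claim with $f=\rho$.

Suppose instead that the norm is Euclidean and $k\ge2d+2$. Take a lattice $\Lambda$ in $u^\perp$ such that no point lies in more than $d$ of its Voronoi cells. The lattice $A^*_{d-1}$, whose cells are permutohedra, has this property \cite{CS}; for $d=1$ take $\Lambda=\{0\}$.
By compactness, after enlarging $\Lambda$ by a dilation, every translate of the projection of $P\cup P'$ to $u^\perp$ meets at most $d$ cells.
For $z\in u^\perp$, form $C$ by choosing for each $x\in P\cup P'$ one nearest point of $(2L\Z-t)u+z+\Lambda$.
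At most two hyperplanes are used, so $|C|\le2d$.
Averaging Lemma \ref{lem:cluster} over $z\in u^\perp/\Lambda$ gives the claim, where $f(s)$ is the average of $\rho\big(\sqrt{s^2+\dist(z,\Lambda)^2}\big)$.

For the remaining $t$ we have $|G_L(t)|\le2nf(r_0+2M)$. So $G_L\ge-K$ everywhere, with $K>0$ independent of $L$.
The function $G_L$ has period $2L$, and its mean is zero because $\sum_j\nu_j=0$. Hence the integral of $|G_L|$ over a period is at most $4KL$.

Now compare $G_L$ and $G_{2L}$ at $t=L+\tau$, where $0\le\tau\le\eta$. For $j<N$ we have $s_j+t\in[0,L]$, so these terms agree. Therefore
\[
G_{2L}(L+\tau)-G_L(L+\tau)=\nu_N\big(f(L+\tau)-f(L-\tau)\big).
\]
Integrating absolute values over $\eta/2\le\tau\le\eta$ yields
\begin{equation}\label{eq:increment}
f(L+\eta/2)-f(L)\le24KL/\eta\qquad(L>M).
\end{equation}
Summing in steps of $\eta/2$ gives $\rho(r)\le f(r)=O(r^2)$.

(b) Let $p>2$ and suppose that a nontrivial move is cluster preserving. For $\|u\|=1$ and $C=\{(t-R)u,(t+R)u\}$, expansion \eqref{eq:taylor} gives
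\[
h_C(x)=R^p-pR^{p-1}|u\cdot x-t|+O(R^{p-2}).
\]
By Lemma \ref{lem:cluster}, $\nu(h_C)$ is bounded below as $R\to\infty$, so \eqref{eq:hinge} holds.
Then Lemma \ref{lem:moments} contradicts Lemma \ref{lem:cluster} for $C=\{Ru\}$. \qed

\subsection{Proofs of Theorem \ref{thm:norm} and Corollary \ref{cor:lp}}

Let $\kappa$ be as in Lemma \ref{lem:subset}(c), and let $\|x\|<r_1$ on $P\cup P'$.
Any nonempty closed set $C$ can be reduced to at most $2n$ points without changing $h_C$ on $P\cup P'$. So Lemma \ref{lem:subset}(a) with $b=0$ gives
\begin{equation}\label{eq:far}
\nu(h_C)\ge-\kappa
\end{equation}
whenever all points of $C$ have norm at least $2r_1$.

\paragraph{Step 1: $\kappa>0$.}
Inequality \eqref{eq:far} also holds whenever the points of $C$ are at mutual distances at least $6r_1$. Indeed, if such a $C$ has a point $c$ with $\|c\|<2r_1$, then $h_C=h_c$ on $P\cup P'$.

Suppose that $\kappa\le0$. If such a $C$ is also periodic, then $z\mapsto\nu(h_{C+z})$ is continuous, nonnegative and periodic with mean zero, so it vanishes.
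Apply this to a sufficiently sparse lattice $\Lambda\subset\R^d$ and to the set difference $\Lambda\setminus m\Lambda$, and let $m\to\infty$.
The function $F=h_{\Lambda\setminus\{0\}}-h_\Lambda$ then satisfies $\sum_j\nu_jF(v_j-z)=0$ for all $z$.
But $F$ is continuous, nonzero, and supported in the bounded Voronoi cell of $0$.
Taking Fourier transforms gives two nonzero entire functions whose product is zero, which is impossible.

\paragraph{Step 2: $\rho(r)$ is of order $r^2$.}
Put $\rho_R(r)=\rho(Rr)/R^2$ and $\mathcal D=-\frac12\sum_j\nu_j(v_j\cdot\nabla)^2$.
As $h$ is even, $\sum_j\nu_jh(x\pm v_j)=-\kappa$ for both signs.
Average these two identities and integrate against $R^{-d}\chi(x/R)$, where $\chi$ is smooth with compact support. Moving the shifts onto $\chi$ and using Taylor's formula gives
\begin{equation}\label{eq:blowdown}
\kappa\int\chi=\int\rho_R(\|y\|)\,\big(\mathcal D\chi(y)+o(1)\big)\,dy .
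\end{equation}
The error term is uniform and is supported within $O(1/R)$ of the support of $\chi$.
Taking $\chi$ with integral one and support in the open unit ball shows that $\rho(R)\ge cR^2$ for some $c>0$ and all large $R$.

A subset preserving move is cluster preserving, so \eqref{eq:increment} holds with $f=\rho$.
Thus $\rho(R+1)-\rho(R)=O(R)$ and $\rho(R)=O(R^2)$.

\paragraph{Step 3: $\mathcal D$ is positive semidefinite.}
Let $u$ have dual norm one, fix $t$, and put $a_j=|u\cdot v_j-t|$.
Apply \eqref{eq:far} to the union of the two hyperplanes $u\cdot x=t\pm L$. For all $L$ beyond some $L_0>0$ it gives $\sum_j\nu_j\rho(L-a_j)\ge-\kappa$.
Integrate over $L_0\le L\le R$, using $\sum_j\nu_j=0$ and Step 2:
\[
-\kappa R\le O(1)-\sum_j\nu_j\int_{R-a_j}^R\rho(r)\,dr=-\rho(R)\sum_j\nu_ja_j+O(R).
\]
Since $\rho(R)\ge cR^2$, we get $\sum_j\nu_ja_j\le0$, which is \eqref{eq:hinge}.
By Lemma \ref{lem:moments}, the coefficient matrix $-\frac12\sum_j\nu_jv_jv_j^T$ of $\mathcal D$ is positive semidefinite.

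\paragraph{Step 4: passing to the limit.}
By Step 2, $|\rho_R(r)-\rho_R(r')|=O(|r-r'|+1/R)$ on bounded intervals.
So every sequence $R\to\infty$ has a subsequence along which $\rho_R$ converges locally uniformly to a continuous function $\rho_\infty$, and $cr^2\le\rho_\infty(r)\le c'r^2$ for some $c'$.
By \eqref{eq:blowdown}, the function $h_\infty(x)=\rho_\infty(\|x\|)$ satisfies $\mathcal Dh_\infty=\kappa$ as a distribution. In particular $\mathcal D\ne0$.

In suitable linear coordinates, $\mathcal D$ is the Laplacian along a subspace $E\ne\{0\}$.
Since $h_\infty$ is continuous, its restriction to each translate of $E$ has constant Laplacian. That restriction grows at most quadratically, so by Liouville's theorem it is a polynomial of degree at most two.

Take $w\in E$ with $\|w\|=1$. Then $\rho_\infty(|t|)=h_\infty(tw)$ is an even quadratic polynomial vanishing at $0$. So $\rho_\infty(r)=\alpha r^2$ with $\alpha>0$.
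The equation $\alpha\mathcal D\|\cdot\|^2=\kappa$ shows that $\alpha$ does not depend on the subsequence. Hence $\rho(r)/r^2\to\alpha$.

Moreover, for each $x$ the function $\|x+tw\|^2$ is quadratic in $t$, say $t^2+2t\beta(x)+\|x\|^2$.
Both functions
\[
\pm\beta(x)=\lim_{t\to\infty}\big(\|x\pm tw\|-t\big)
\]
are convex, and $\beta(0)=0$. So $\beta$ is linear, with $\beta(w)=1$, and \eqref{eq:summand} holds for $H=\ker\beta$. \qed

\medskip
For Corollary \ref{cor:lp}, suppose that an $\ell_p$ norm with $p\ne2$ satisfies \eqref{eq:summand}.
Then the linear map that fixes $H$ and negates $w$ is an isometry.
Every linear isometry of this norm is a signed permutation of the coordinates \cite{LiSo}.
A signed permutation that fixes a hyperplane pointwise affects at most two coordinates, so $w$ lies in a coordinate plane.
By \eqref{eq:summand}, every two-dimensional subspace containing $w$ is Euclidean. But a coordinate plane of $\ell_p$ violates the parallelogram law. \qed

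\section{Examples}\label{sec:examples}

We begin with a small instance of the failure. Take $2$-median on the collinear points $-1,1,3,4,9$.
The four ways of cutting this list cost $9,8,9,7$, so the optimum is $\{-1,1,3,4\},\{9\}$.
Apply $\Gamma^{++}$ to $P=\{-1,1\}$. The transformed partition still costs $7$, whereas $\{-\lambda,\lambda\},\{3,4,9\}$ costs $6+2\lambda$.
Thus optimality is lost for every $\lambda<1/2$.
By Theorem \ref{thm:euclid}, in the plane every other nontrivial move also fails on some dataset.

The moves that do work come from one observation. Take a center-based objective, let $P'$ consist of $n$ copies of the origin, and suppose that
\begin{equation}\label{eq:collapse}
\sum_{x\in P}h(x-c)\le nh(c)+\kappa\qquad\text{for all }c\in\R^d .
\end{equation}
Given $k$ centers for the new dataset, we can serve $P$ from the center nearest to the origin. So the move lowers the optimal cost by at most $\kappa$.
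If $P$ is a whole cluster and $\kappa=q(P)$, the cost of the given partition falls by exactly $\kappa$, and the move is cluster preserving.
If \eqref{eq:collapse} is an identity, the cost of any cluster containing $P$ falls by exactly $\kappa$, and the move is subset preserving.
Both conclusions hold for all $k$.

\paragraph{Quadratic loss.}
If the norm satisfies \eqref{eq:summand} and $\rho(r)=\alpha r^2$, then $P=\{-w,w\}$ makes \eqref{eq:collapse} an identity with $\kappa=2\alpha$.
This proves the existence claims of Theorems \ref{thm:euclid} and \ref{thm:norm}.
A non-Euclidean instance is $\|x\|^2=x_1^2+(|x_2|+|x_3|)^2$.

\paragraph{Smaller powers.}
Let the norm be Euclidean, $\rho(r)=r^p$ and $v\ne0$.
For $1\le p\le2$ take $P=\{-v,v\}$, which has $q(P)=2\|v\|^p$ by convexity. Concavity of $t^{p/2}$ gives
\[
\|v-c\|^p+\|v+c\|^p\le2\big(\|c\|^2+\|v\|^2\big)^{p/2}\le2\|c\|^p+q(P).
\]
For $0<p<1$ take $P=\{0,v\}$. Subadditivity of $r^p$ gives $q(P)=\|v\|^p$, and also \eqref{eq:collapse} with $\kappa=q(P)$.
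These moves are cluster preserving, which completes Theorem \ref{thm:cluster}(b).

\paragraph{The line.}
Let $d=1$ and $\rho(r)=r^2+1-\cos r$, which is a smooth and strictly convex loss.
For $P=\{-2\pi,2\pi\}$, \eqref{eq:collapse} is an identity with $\kappa=8\pi^2$.
So Theorem \ref{thm:euclid} is false without the assumption $d\ge2$.

\section{Final Remarks}\label{sec:final}

Among the Euclidean objectives \eqref{eq:center} and \eqref{eq:kernel} in dimension at least two, Theorem \ref{thm:source} extends to no objective other than $k$-means, however its formula is altered.
A consistency axiom that contains even one nontrivial move of a subset therefore selects $k$-means from this class.
A generator of test data for $k$-median or Gaussian kernel $k$-means must look beyond the points it moves. For power losses above two it must look beyond their cluster.

The results do not restrict transformations that inspect several clusters. Nor do they cover costs that are not functions of a norm distance, such as general Bregman divergences.
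Two cases are left open: the kernel objective with $k=2$, and whether the loss in Theorem \ref{thm:norm} must be exactly quadratic for non-Euclidean norms of the form \eqref{eq:summand}.

\end{document}
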